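# Cross Entropy Versus Variance Minimization in Product-Form Importance Sampling: Exact Asymptotics for Flow Lines with Identical Machines

Claude

*Autonomous unpublished manuscript*

We compare the product-form importance-sampling distribution selected by the *cross-entropy* (CE) method with the one that minimizes variance. Our main results concern the probability of a large completion time in a flow line with i.i.d. light-tailed service times. The numbers of machines and jobs are proportional to $n$, and the threshold exceeds the typical completion time by a multiple of $n$. We impose an exponential-moment condition that holds for all bounded service times. The exact CE-optimal distribution then *multiplies* the variance of crude Monte Carlo by $\exp\{(c_{\rm CE}+o(1))n^{1/2}\}$, whereas the best product-form distribution *divides* it by $\exp\{(c_{\rm VM}+o(1))n^{1/3}\}$. We express both positive constants through two characteristics of the model and identify both distributions to first order. We also prove a guarantee that is independent of the model and the dimension: at fixed accuracy, the sample size needed by the CE-optimal distribution is polynomial in the smallest relative second moment attainable in product form.

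*Key words:* cross entropy; variance minimization; importance sampling; rare events; last passage percolation

---

## 1. Introduction

Many questions about stochastic systems reduce to computing a small probability

$$\alpha:=P_f(\mathcal M(Y)\ge a),$$

where $Y$ is a random vector with distribution $f$. Importance sampling (IS) estimates $\alpha$ by the average $\widehat\alpha_N(g)$ of $N$ independent copies of $I_{\{\mathcal M(Y)\ge a\}}f(Y)/g(Y)$, with $Y$ drawn from $g$. The conditional distribution $g^*$ of $Y$ given the event would yield zero variance, but it is unavailable, so one chooses $g$ from a tractable class. *Variance minimization* (VM) picks the member with the smallest variance. The *cross-entropy* method picks the member closest to $g^*$ in Kullback–Leibler divergence, which is usually much easier to compute.

Homem-de-Mello (2007) took the class to consist of all product-form distributions. He showed that the CE problem is then solved by the product $\bar g$ of the marginals of $g^*$, and he tested the method on the completion time of a flow line. He also asked when the CE and VM solutions agree, at least asymptotically. The question is basic, since cross entropy is used as a substitute for variance.

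In this paper we solve both problems asymptotically for the flow line with identical machines, under Assumptions A and B of Section 2.2. The two solutions differ in scale, in shape, and in the direction of their effect on the variance.

The reason is geometric. The completion time is the weight of the heaviest path through a grid with sides of order $n$. Given a long delay, the excess weight lies along one path, which wanders a distance of order $n^{1/2}$ from the diagonal. The CE solution spreads its change of measure over that band. A path outside the band is only moderately unlikely, and it receives a huge likelihood ratio. The VM solution must insure against such paths. A band of width $\ell$ gains about $n/\ell$ in the exponent, while leaving it costs about $\ell^2/n$. These balance at $\ell=n^{2/3}$.

Our contributions are as follows. (i) For the flow line just described, we find the exact logarithmic asymptotics of the minimal variance over *all* product-form distributions. Every asymptotic minimizer has a parabolic profile inside a region bounded by cycloids. (ii) We find the corresponding asymptotics for $\bar g$, which is worse than using no importance sampling at all. (iii) For arbitrary models, we show that if some product-form distribution has small relative variance, then $\bar g$ is close to it and needs only polynomially more samples at fixed accuracy.

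### 1.1. Literature Review

Chan et al. (2011) compared CE and VM in examples where both can be solved. They found that the two prescribe the same parameters and suggested that the criteria might be asymptotically identical. Botev et al. (2016) proved efficiency results for the product of marginals in the case of sums, and Ridder (2010) treated Markov chains. Failures of CE in high dimension have mostly been attributed to errors in estimating its parameters (Chan and Kroese 2012, Beh et al. 2025). The failure found here involves no estimation error.

A single exponential twist can be worse than crude Monte Carlo when the event has several separate parts (Glasserman and Wang 1997). Static changes of measure can also be inefficient for overflow in small queueing networks (Glasserman and Kou 1995, Dupuis et al. 2007). Our event is increasing and has one most likely macroscopic scenario, and we optimize over an arbitrary distribution for each of the order $n^2$ inputs. We know of no earlier determination of either variance in this setting. The distinction between variance and required sample size, used in Section 2.1, is developed by Chatterjee and Diaconis (2018).

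The flow line is also known as last passage percolation. For exponential weights, Johansson (2000) computed the upper-tail rate function. In the same model, Basu and Ganguly (2019) found the polynomial order of the tail and showed that the conditioned path wanders on the scale $n^{1/2+o(1)}$, and Baik et al. (2025) found Brownian-bridge fluctuations of the conditioned passage times. These works use exact formulas.

We need general weights and the response to a change in their distribution, so we derive the required local estimates directly. The method is that of Ornstein–Zernike theory (Campanino and Ioffe 2002, Ott and Velenik 2018), combined with the pattern insertion of Kesten (1963). The limiting variational problem and its parabolic solution have appeared in physics, in the weak-noise theory of interface growth (Kamenev et al. 2016).

## 2. Comparing the Two IS Distributions

### 2.1. A General Guarantee

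Let $\mathcal G$ be the set of product-form distributions that dominate $g^*$, and let $\mathcal D$ denote Kullback–Leibler divergence. Put $\mathcal V(g):=\mathbb E_{g^*}[g^*/g]$, so that $\mathrm{Var}[\widehat\alpha_N(g)]=\alpha^2(\mathcal V(g)-1)/N$. The next result holds for any $f$, any $\mathcal M$, and any dimension.

**Proposition 1** *Let $g\in\mathcal G$ have $\mathcal V:=\mathcal V(g)<\infty$, and let $0<\delta\le e^{-2}$. Then $\mathcal D(\bar g,g)\le\log\mathcal V$, and*

$$\mathbb E\,|\widehat\alpha_N(\bar g)/\alpha-1|\le7\delta\qquad\text{for all }N\ge(\mathcal V/\delta)^{14\log(1/\delta)}.$$

**Proof.** Since $g$ has product form, $\mathcal D(g^*,g)=\mathcal D(g^*,\bar g)+\mathcal D(\bar g,g)$. The left side is at most $\log\mathcal V$ by Jensen's inequality. With $\rho_i:=\bar g_i/g_i$ and $h(\rho):=\rho\log\rho-\rho+1$, this gives $\sum_i\mathbb E_gh(\rho_i)\le\log\mathcal V$. Write

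$$\frac{g^*}{\bar g}=\frac{g^*}{g}\cdot\prod_i\max(\delta/\rho_i,1)\cdot\prod_i\frac1{\max(\rho_i,\delta)}.$$

We bound each factor outside an event of $g^*$-probability $\delta$. By Markov's inequality, the first is at most $\mathcal V/\delta$. Since $\rho\log_+(\delta/\rho)\le\delta h(\rho)$, the logarithm of the second has $g^*$-mean at most $\delta\log\mathcal V$, so the second is at most $\mathcal V$.

For the third, put $\beta:=\log(1/\delta)\ge2$. Then

$$\max(\rho,\delta)^{-1/\beta}\le1-(\rho-1)/\beta+12h(\rho).$$

For $\rho\ge1/2$ this follows by comparing second derivatives. For $\rho<1/2$ it follows from $12h(1/2)>e-1$. Thus the third factor, raised to the power $1/\beta$, has $g$-mean at most $\mathcal V^{12}$. It exceeds $(\mathcal V^{13}/\delta^2)^\beta$ with $g$-probability at most $\delta^2/\mathcal V$, and hence with $g^*$-probability at most $\delta$ by Cauchy–Schwarz.

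Let $M$ be the product of the three bounds. Truncating $g^*/\bar g$ at $M$, as in Chatterjee and Diaconis (2018), bounds the mean relative error by $(M/N)^{1/2}+6\delta$. Finally, $M/\delta^2\le(\mathcal V/\delta)^{14\beta}$. ■

### 2.2. The Flow Line

Attach i.i.d. service times, or *weights*, $Y_v$ with distribution $F$ to the sites $v=(v_1,v_2)\in\mathbb Z_+^2$. From now on $Y$ denotes a single weight. The *level* of $v$ is $|v|:=v_1+v_2$. Paths take steps $e_1$ or $e_2$. Let $G(v,v')$ be the largest weight of a path from $v$ to $v'$, not counting $Y_v$, and put $G(v):=G(0,v)$.

With $S$ machines and $J$ jobs, the completion time is $C_{SJ}=Y_0+G((S-1,J-1))$. Put

$$n:=S+J-2,\qquad\mathcal E:=\{C_{SJ}\ge a\},\qquad\alpha:=P(\mathcal E),\qquad\psi(\lambda):=\log\mathbb Ee^{\lambda Y}.$$

**Assumption A:** $F$ is a nondegenerate distribution on $[0,\infty)$, and the set $\{\lambda:\psi(\lambda)<\infty\}$ is open.

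This covers bounded and gamma distributions. By superadditivity, $\mu(r):=\lim n^{-1}\mathbb EG((\lfloor rn\rfloor,n-\lfloor rn\rfloor))$ exists. It is finite and concave on $[0,1]$, and $\mathbb EG(v)\le|v|\mu(v_1/|v|)$; see Martin (2004). We let $n\to\infty$ with

$$S=rn+O(1),\qquad a=un+O(1),\qquad0<r<1,\qquad\mu(r)<u<\operatorname{ess\,sup}Y.\tag{1}$$

Define

$$\Lambda(\theta,\lambda):=\lim_{n}\frac1n\log\sum_{|v|=n}\mathbb Ee^{\theta v_1+\lambda G(v)},\qquad I(r,u):=\sup_{\theta\in\mathbb R,\ \lambda\ge0}\{\theta r+\lambda u-\Lambda(\theta,\lambda)\}.$$

Section 3 shows that $I(r,u)>0$ and that the supremum is attained at a unique point $(\theta,\lambda)$, with $\lambda>0$. It also shows that $\Lambda$ is analytic there, with a positive definite Hessian $\Sigma$. Put $\sigma^2:=\Sigma_{11}$.

**Assumption B:** At this point, $\psi(2\lambda)<\infty$.

Assumption B is automatic if $F$ has all exponential moments. For unit exponential weights and $r=1/2$, the formula of Johansson (2000) gives $\lambda=(1-2/u)^{1/2}$, so the assumption holds for $2<u<8/3$.

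Section 4 shows that, under Assumption B, there is a nondecreasing mean-zero *influence function* $\varphi\in L^2(F)$ with the following property. For each bounded mean-zero $b$, replacing $F$ by $(1+\tau b)F$ changes $\Lambda(\theta,\lambda)$ by $\tau\mathbb E[b(Y)\varphi(Y)]+o(\tau)$. Moreover,

$$\chi:=\|\varphi\|^2>0,$$

where $\|\cdot\|$ is the norm of $L^2(F)$.

### 2.3. Main Results

We describe $g\in\mathcal G$ by the densities $g_v$ of its factors relative to $F$. Nothing is lost, since removing a singular part and renormalizing lowers the variance. The CE-optimal distribution is then

$$\bar g_v(y)=P(\mathcal E\mid Y_v=y)/\alpha.$$

Put $\mathcal R(g):=\mathbb E_{g^*}[\prod_v1/g_v(Y_v)]$, so that

$$\frac{\mathrm{Var}[\widehat\alpha_N(g)]}{\mathrm{Var}[\widehat\alpha_N(f)]}=\frac{\mathcal R(g)-\alpha}{1-\alpha}.$$

Since $\alpha$ is exponentially small in $n$, the following statements hold equally for this variance ratio.

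**Theorem 1** *Suppose that Assumption A and (1) hold. Then $\log\inf_{g\in\mathcal G}\mathcal R(g)=o(n)$. If Assumption B also holds, then*

$$\lim_{n\to\infty}n^{-1/3}\log\inf_{g\in\mathcal G}\mathcal R(g)=-c_{\rm VM},\qquad c_{\rm VM}:=\frac3{10}\left(\frac{3\pi\chi}{2\sigma}\right)^{2/3},\tag{2}$$

$$\lim_{n\to\infty}n^{-1/2}\log\mathcal R(\bar g)=c_{\rm CE},\qquad c_{\rm CE}:=\frac{\sqrt\pi\,\chi}{2\sigma}.\tag{3}$$

To describe the two distributions, let $\bar p(t,\cdot)$ be the centered normal density with variance $\sigma^2t(1-t)$. Define the cycloid $w$ on $[0,1]$ by

$$t=\frac{s-\sin s}{2\pi},\qquad w(t)=w_0(1-\cos s),\qquad w_0:=\left(\frac{3\chi\sigma^2}{16\pi^2}\right)^{1/3},$$

and let

$$p^\circ(t,x):=\frac3{4w(t)}\left(1-\frac{x^2}{w(t)^2}\right)_+.$$

For $0<|v|<n$ put

$$\bar p_v:=n^{-1/2}\,\bar p\left(\frac{|v|}n,\frac{v_1-r|v|}{n^{1/2}}\right),\qquad p^\circ_v:=n^{-2/3}\,p^\circ\left(\frac{|v|}n,\frac{v_1-r|v|}{n^{2/3}}\right),$$

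and set both equal to zero at the two corners.

**Theorem 2** *Under Assumptions A and B and (1),*

$$\sum_v\|\bar g_v-1-\bar p_v\varphi\|^2=o(n^{1/2}).\tag{4}$$

*Moreover, every sequence $g\in\mathcal G$ with $\log\mathcal R(g)=-(c_{\rm VM}+o(1))n^{1/3}$ satisfies*

$$\sum_v\left\|2(\sqrt{g_v}-1)-\tfrac12p^\circ_v\varphi\right\|^2=o(n^{1/3}).\tag{5}$$

The sums $\sum\bar p_v^2$ and $\sum(p_v^\circ)^2$ have orders $n^{1/2}$ and $n^{1/3}$. Thus Theorem 2 says that, to first order, CE uses $1+\bar p_v\varphi$ while VM uses $1+\frac12p_v^\circ\varphi$.

Below, $c$ and $C$ are positive constants that may change from line to line. We often use the inequality of Harris (1960): two nonincreasing functions of independent variables are nonnegatively correlated.

## 3. Decomposing the Critical Path

This section splits the heaviest path into independent pieces, in a way that is stable under small changes of $F$. Assumption B is not used.

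### 3.1. Exponential Moments

The sums defining $\Lambda$ are submultiplicative in $n$, as one sees by splitting paths at a level. Their individual terms are supermultiplicative in $v$, as one sees by concatenating paths. Hence the limit exists and, whenever $\lambda\ge0$ and $\psi(\lambda)<\infty$,

$$\max_{|v|=n}\mathbb Ee^{\theta v_1+\lambda G(v)}\le e^{n\Lambda(\theta,\lambda)}\le\sum_{|v|=n}\mathbb Ee^{\theta v_1+\lambda G(v)}.\tag{6}$$

In particular, $\Lambda$ is convex and continuous, and $\Lambda(\theta,\lambda)\ge\theta_++\psi(\lambda)$.

**Lemma 1** *The supremum defining $I(r,u)$ is positive and attained, and $\lambda>0$ at every maximizer.*

**Proof.** The objective is at most $(\theta r-\theta_+)+(\lambda u-\psi(\lambda))$. This tends to $-\infty$ as $|\theta|\to\infty$ or as $\lambda$ approaches the right end of the domain of $\psi$. So the supremum is attained. The objective is nonpositive at $\lambda=0$, so it remains to prove positivity.

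Write $G\le G'+G''$, where $G'$ and $G''$ use the weights $\min(Y,y_0)$ and $(Y-y_0)_+$. Let $|v|=n$. The Hoeffding–Azuma bound, applied level by level, gives $\mathbb Ee^{2\lambda(G'-\mathbb EG')}\le e^{\lambda^2y_0^2n/2}$.

Fix $\lambda_1>0$ with $\psi(\lambda_1)<\infty$ and put $\eta:=\mathbb Ee^{\lambda_1(Y-y_0)_+}-1$. At most $\binom nj\binom{2n}j$ sets of $j$ sites lie on a common path. Expanding the product along the heaviest path therefore gives $\mathbb Ee^{\lambda_1G''}\le(1+\sqrt\eta)^{3n}$.

Take $\lambda\le\lambda_1/2$, and let $-\theta/\lambda$ be a supergradient of $\mu$ at $r$. The Cauchy–Schwarz and Jensen inequalities yield

$$\theta r+\lambda u-\Lambda(\theta,\lambda)\ge\lambda\left(u-\mu(r)-\lambda y_0^2/4-3\sqrt\eta/\lambda_1\right).$$

This is positive if $y_0$ is large and $\lambda$ is then small. ■

Fix a maximizer $(\theta,\lambda)$, and write $\Lambda$ and $I$ for the corresponding values. Put

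$$H(v,v'):=\theta(v_1'-v_1)+\lambda G(v,v')-\Lambda|v'-v|,\qquad H(v):=H(0,v).$$

By (6), $\mathbb Ee^{H(v)}\le1$.

**Lemma 2** $\Lambda(\theta/2,\lambda/2)<\Lambda/2$.

**Proof.** The function $\beta(t):=\Lambda(t\theta,t\lambda)-t\Lambda$ is convex and vanishes at $0$ and $1$. Optimality gives $\beta(t)\ge(t-1)I$. Suppose that the lemma fails, so that $\beta=0$ on $[0,1]$.

Fix $t_0>1$ with $\beta(t_0)<\infty$, and let $1<t<t_0$. The sum $\sum_{|v|=m}\mathbb Ee^{tH(v)}$ is at least $e^{(t-1)Im}$. The part with $H(v)\le Im/2$ is at most $(m+1)e^{(t-1)Im/2}$. Thus, for large $m$, some $v$ satisfies $\mathbb E[e^{tH(v)};H(v)>Im/2]\ge1$. Apply Hölder's inequality between the exponents $1$ and $t_0$, and let $t\downarrow1$. We obtain sites $\hat v$ of level $m$ such that

$$\mathbb E[e^{H(\hat v)};H(\hat v)>Im/2]\ge e^{-o(m)}.\tag{7}$$

Put $M:=\lfloor e^{Im/16}\rfloor$. Call $v$ *fast* if $H(v,v+\hat v)>Im/2$, which has probability at most $M^{-8}$. Let $j_*$ be the first $j$ such that level $jm$ contains a fast site. If $j_*<M$, let $\Xi$ be the maximum of $e^{H(v)+H(v,v+\hat v)}$ over the fast sites of that level. Otherwise put $\Xi:=0$.

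Restarting from the maximizing $v+\hat v$ uses only higher levels, so it produces i.i.d. copies of $\Xi$. The product of $k$ copies is at most $\sum_{|v|\le kMm}e^{H(v)}$, whose mean is at most $(kMm+1)^2$. Hence $\mathbb E\Xi\le1$.

On the other hand, $P(j_*<M)\le mM^{-6}$. Since $\beta(3/4)=0$, (6) and Hölder's inequality give, for $j<M$,

$$1\le(Mm)^{1/4}\Big(\sum_{|v|=jm}\mathbb E[e^{H(v)};j_*\ge j]\Big)^{3/4}+Mm\,(mM^{-6})^{1/4}.$$

So the sum in parentheses is at least $c(Mm)^{-1/3}$.

Call a fast site *isolated* if no fast site on its level lies at horizontal distance greater than $m$. A level has at most $2m+1$ isolated sites. The condition on distant sites has probability at least $1/2$, and it is independent of $H(v,v+\hat v)$ and of the weights up to level $|v|$. Bounding the maximum below by the sum over isolated sites divided by $2m+1$, and using (7), we get

$$\mathbb E\Xi\ge\frac{cM(Mm)^{-1/3}e^{-o(m)}}{2(2m+1)}\longrightarrow\infty,$$

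a contradiction. ■

### 3.2. Words and Cuts

Define $\varepsilon>0$ by $\Lambda(\theta/2,\lambda/2)=\Lambda/2-2\varepsilon$, and put $K:=\Lambda+|\theta|+\varepsilon$.

We now let the weights have any common distribution $F'$ with $|dF'/dF-1|\le\delta$, and write $\mathbb E'$ for the expectation. Here $\delta\le\min(\varepsilon,1)/2$ will be chosen last. The quantities $\theta,\lambda,\Lambda,\varepsilon$ and $\mathbb EY$ still refer to $F$, and constants are uniform in $F'$.

Weights with distribution $F$ can be obtained from weights with distribution $F'$ by keeping each one with probability $1/(1+\delta)$ and otherwise redrawing it suitably. Keeping all the weights of a heaviest path shows that

$$\mathbb E'e^{\theta'v_1+\lambda'G(v)}\le e^{\delta|v|}\,\mathbb Ee^{\theta'v_1+\lambda'G(v)}\qquad(\lambda'\ge0).\tag{8}$$

A *word* $\xi$ of length $n$ is a sequence of pairs $(s_k,y_k)$, each consisting of a step and the weight of the site it reaches. Let $X_k$ be the number of $e_1$ steps among the first $k$, and put

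$$T_k:=y_1+\dots+y_k,\qquad H_k:=\theta X_k+\lambda T_k-\Lambda k,\qquad V_k:=H_k-\varepsilon k.$$

Every one-step increment of $V$ is at least $-K$. Since $\Lambda\ge\theta_++\lambda\mathbb EY$,

$$V_k\ge V_{k-1}\quad\Longrightarrow\quad y_k\ge\mathbb EY+\varepsilon/\lambda.\tag{9}$$

The *critical path* to a site is the heaviest one, with ties broken lexicographically in favor of $e_1$. A *detour* on $(i,j)$ is another path between positions $i$ and $j$ of a word, meeting it only at those positions. The interval is *beaten* if some detour is heavier than the part it replaces, or is equally heavy and starts with $e_1$. A word is critical exactly when no interval is beaten.

Let $W(\xi)$ be the probability of this when the weights off the path are i.i.d. with distribution $F'$. Define

$$m_n(d\xi):=e^{H_n}W(\xi)\,\nu(d\xi),$$

where $\nu$ is the product of counting measure on the steps and $F'$ on the weights. The total mass of $m_n$ is $\sum_{|v|=n}\mathbb E'e^{H(v)}$. Subwords of a critical word are critical, and different levels are independent. With (6), (8) and Lemma 2, this gives

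$$m_{n+k}\le m_n\otimes m_k,\qquad m_n(\text{all})\le(n+1)e^{\delta n},\qquad m_n(H_n<2\varepsilon n)\le(n+1)e^{(\delta-\varepsilon)n}.\tag{10}$$

The largest interior weight of a detour is stochastically at most $G$ between its endpoints. By Markov's inequality, (6) and (8), the probability that some detour on $(i,j)$ falls short of the word by at most $\varepsilon/\lambda$ is therefore at most

$$\exp\{K+\varepsilon-\varepsilon(j-i)/2-(V_{j-1}-V_i)\}.\tag{11}$$

This also bounds the probability that $(i,j)$ is beaten.

Let $s^*=e_1$ if $\theta\ge0$ and $s^*=e_2$ otherwise, and let $s'$ be the other step. Call $y$ *high* if $(s^*,y)$ increases $V$ by at least $\varepsilon$. High weights have positive probability, since otherwise (10) with $F'=F$ would contradict $m_n(\text{all})\ge1$. Fix an integer $Q$ so large that

$$Q\varepsilon\ge2K,\qquad\sum_{\ell>Q}\ell\,10^{10\ell/Q}e^{K+\varepsilon-\varepsilon\ell/2}\le\tfrac12.\tag{12}$$

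Position $k$ is a *cut* if

- $s_{k-Q}=s'$ and the next $2Q$ steps all equal $s^*$, and
- $V_i\le V_k\le V_j$ whenever $i\le k\le j$.

Let $\mathcal K$ be the set of cuts of a word. The step patterns of two cuts cannot overlap.

**Lemma 3** *If $\delta$ is small enough, then $\int(2/3)^{|\mathcal K|}\,dm_n\le Ce^{-cn}$.*

**Proof.** *Step 1: good positions.* Call $[i,j]$ *slow* if $j-i\ge L$ and $V_j<V_i$. Call $k$ *good* if it lies in no slow interval and $V_k\ge V_{k-1}$. Any window $[lL,(l+1)L]$ that meets no slow interval contains a good position to the right of $lL$.

Suppose that there are fewer than $n/(4L)$ good positions, with $n\ge4L$. Then at least $n/(2L)$ windows meet slow intervals. Select disjoint slow intervals greedily, longest first. Their fivefold enlargements cover these windows, so their total length is at least $n/10$.

Split the word at their endpoints, of which there are at most $2n/L$, and apply (10) to each part. Summing over the endpoints bounds the mass of such words by $\exp\{n(\delta-\varepsilon/10+CL^{-1}\log L)\}$. Fix $L$ so that this is exponentially small for small $\delta$.

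*Step 2: insertion.* Let $\mathcal B$ be the set of words with at least $n/(4L)$ good positions and at most $j:=\lceil\beta n\rceil$ cuts, where $\beta>0$ is small. Fix $M\ge2Q$ with $(M-Q)\varepsilon\ge K(L+1)$. At each of $j$ chosen good positions, insert the steps $(s^*)^Ms'(s^*)^M$ with arbitrary high weights. Call the closed interval occupied by an insertion a *zone*.

In the old word, $V$ falls by at most $KL$ over any interval containing a good position. Every prefix and suffix of an insertion has a nonnegative increment. So in the new word, $V$ falls by at most $KL$ over any interval meeting a zone. By the choice of $M$, the position $Q$ steps after each inserted $s'$ is a cut.

Any cut farther than $L+Q+1$ from all zones was a cut of the old word. Indeed, an old interval violating its second condition either survives unchanged or contains a good insertion position, and in the latter case it is shorter than $L$. The new word therefore has at most $Cj$ cuts. It arises from at most $2^{Cj}$ choices of positions.

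*Step 3: the cost of insertion.* Consider an interval of length $\ell$ with an interior position in a zone. By (11), it is beaten with probability at most $Ce^{-\varepsilon\ell/2}$. It is also unbeaten with probability at least some $c_\ell>0$. To see this, note that by (9) it suffices that all off-path weights in its rectangle be below $\operatorname{ess\,inf}Y+\varepsilon/(\lambda\ell)$.

There are at most $\ell+2M+2$ such intervals per zone, and all other intervals lie within parts of the old word. Harris's inequality and submultiplicativity give $W(\text{new})\ge c^jW(\text{old})$.

Insertion does not decrease the final value of $H$, and the new length is at most $2n$. Integrating over the inserted weights and summing over the positions, we get

$$\binom{\lceil n/(4L)\rceil}{j}c^j\,m_n(\mathcal B)\le2^{Cj}(2n+1)e^{2\delta n}.$$

Thus $m_n(\mathcal B)\le(2n+1)e^{2\delta n}(Cj/n)^j$. Words with more than $j$ cuts contribute at most $(n+1)e^{\delta n}(2/3)^j$ to the integral. Choose $\beta$ small and then $\delta$ small. ■

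### 3.3. A Renewal Equation

Say that $(i,j)$ *straddles* $k$ if $i<k<j$. For $\mathcal T\subset\mathcal K$, let $D_{\mathcal T}$ be the indicator that every beaten interval straddles a member of $\mathcal T$. Equivalently, all pieces obtained by splitting the word at $\mathcal T$ are critical. Define

$$\Psi:=\sum_{\mathcal T\subset\mathcal K}(-1/2)^{|\mathcal T|}D_{\mathcal T}.$$

This depends only on the word and the weights in its bounding rectangle, excluding the initial site. The cuts of a piece are exactly the cuts of the word in its interior. Hence, for every configuration of weights,

$$D_\emptyset=\sum_{\mathcal S\subset\mathcal K}2^{-|\mathcal S|}\prod_{\text{pieces of the split at }\mathcal S}\Psi(\text{piece}).\tag{13}$$

Indeed, on expanding the right side, $D_{\mathcal T}$ has coefficient $(1/2-1/2)^{|\mathcal T|}$. The factors in each product involve disjoint sets of weights.

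**Lemma 4** *For each word, $0\le\mathbb E'\Psi\le\mathbb E'|\Psi|\le(2/3)^{|\mathcal K|}W$.*

**Proof.** We first show that, for $\mathcal C\subset\mathcal K$, the probability that every member of $\mathcal C$ is straddled by a beaten interval is at most $100^{-|\mathcal C|}$. An interval that straddles a cut and admits a detour has length $\ell>Q$, since it must contain both kinds of step. It straddles at most $2\ell/Q$ cuts, and it has $V_{j-1}\ge V_i$.

A minimal cover by open intervals splits into two disjoint families, one of which straddles at least half of $\mathcal C$. Disjoint intervals are beaten independently. Weight each interval by $10^5$ per member of $\mathcal C$ that it straddles, and sum over disjoint families. By (11) and (12), the probability is at most $10^{-5|\mathcal C|/2}e^{|\mathcal C|/2}\le100^{-|\mathcal C|}$.

Now put $\Phi_{\mathcal C}:=\sum_{\mathcal C'\subset\mathcal C}(-1)^{|\mathcal C\setminus\mathcal C'|}D_{\mathcal K\setminus\mathcal C'}$. Möbius inversion gives

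$$D_\emptyset=\sum_{\mathcal C}\Phi_{\mathcal C},\qquad\Psi=2^{-|\mathcal K|}\sum_{\mathcal C}2^{|\mathcal C|}\Phi_{\mathcal C}.$$

We have $|\Phi_{\mathcal C}|\le2^{|\mathcal C|}D_{\mathcal K}$, and $\Phi_{\mathcal C}=0$ unless beaten intervals straddle every member of $\mathcal C$. Put $W_0:=\mathbb E'D_{\mathcal K}$, which we may assume positive. Harris's inequality gives $\mathbb E'|\Phi_{\mathcal C}|\le50^{-|\mathcal C|}W_0$.

By independence of the pieces, $\mathbb E'D_{\mathcal K\setminus\mathcal C}/W_0$ factors over the maximal runs of consecutive cuts in $\mathcal C$. Hence so does $\mathbb E'\Phi_{\mathcal C}/W_0$. For $t\in\{1,2\}$, let $Z_j$ be the sum of $t^{|\mathcal C|}\mathbb E'\Phi_{\mathcal C}/W_0$ over subsets of the first $j$ cuts, with $Z_0=Z_{-1}=1$. Separating the last run gives

$$|Z_j-Z_{j-1}|\le\sum_{l=1}^j25^{-l}|Z_{j-l-1}|.$$

By induction, $0.9\le Z_j/Z_{j-1}\le1.1$. Therefore $\mathbb E'\Psi\ge0$ and $W\ge0.9^{|\mathcal K|}W_0$, while $\mathbb E'|\Psi|\le0.52^{|\mathcal K|}W_0$. ■

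A *left piece* is a word that ends with $s'(s^*)^Q$ and on which $V$ is maximal at the end. A *right piece* starts with $(s^*)^Q$ and has $V$ minimal at the start. A *middle piece* is both. Words with a chosen nonempty set of cuts correspond bijectively to sequences consisting of a left piece, any number of middle pieces, and a right piece.

For a word of length $\ell$ and $z\in\mathbb C^2$, consider

$$\zeta^\ell e^{z\cdot(X_\ell,T_\ell)+H_\ell}\,\mathbb E'\Psi.$$

Let $B_0(\zeta,z)$, $2B_1(\zeta,z)$, $B_2(\zeta,z)$ and $2B(\zeta,z)$ be its $\nu$-integrals over all words, left pieces, right pieces and middle pieces, respectively. By Lemmas 3 and 4, (8) and Cauchy–Schwarz, these series converge exponentially fast, even with $|\Psi|$ in place of $\Psi$. The convergence is uniform for $|\zeta|\le1+c$, $|\mathrm{Re}\,z|\le c$ and small $\delta$. By (13),

$$\sum_n\zeta^n\int e^{z\cdot(X_n,T_n)}\,dm_n=B_0+\frac{B_1B_2}{1-B}.\tag{14}$$

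Put $\Omega:=[-\pi,\pi]\times\mathbb R$ if $F$ is nonlattice. If $F$ is lattice with maximal span $d_0$, put $\Omega:=[-\pi,\pi]\times[-\pi/d_0,\pi/d_0]$.

**Proposition 2** *For $F'=F$, the following hold.*

*(i) $B(1,0)=1$, and $B(\zeta,i\omega)\ne1$ for all other pairs with $|\zeta|\le1$ and $\omega\in\Omega$.*

*(ii) The function $\kappa(z):=\Lambda((\theta,\lambda)+z)-\Lambda$ is analytic near $0$ and solves $B(e^{-\kappa(z)},z)=1$. Its gradient at $0$ is $(r,u)$, and its Hessian $\Sigma$ is positive definite.*

*Furthermore, let $b$ be bounded with mean zero, and let $\Lambda_\tau$ correspond to $F'=(1+\tau b)F$. As $(\tau,z)\to0$,*

$$\Lambda_\tau((\theta,\lambda)+z)=\Lambda+\kappa(z)+\tau\dot\Lambda(b)+o(\tau),\qquad\dot\Lambda(b):=\partial_\tau B(1,0)/\bar\ell,\tag{15}$$

*where $\bar\ell:=\partial_\zeta B(1,0)$ and both derivatives are taken at $\tau=0$.*

**Proof.** Consider the words with steps $(s^*)^j(s')^l(s^*)^Q$, where $j\ge2Q+1$ and $l\in\{1,2\}$. Let all their weights be high except the $(Q+1)$th, which is arbitrary. By (12), they are middle pieces without cuts, so $\mathbb E\Psi=W$.

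They are critical whenever the off-path weights are at most $\mathbb EY$. Indeed, a detour around position $Q+1$ also misses the next $Q$ high weights, whose total excess over $\mathbb EY$ is at least $2Q\varepsilon/\lambda>\mathbb EY$. Hence $W>0$, and $B,B_1,B_2$ are positive at $(1,0)$.

At $z=0$ the coefficients in (14) lie between $1$ and $n+1$. The radius of convergence is thus $1$, which forces $B(1,0)=1$. So $B$ is the transform of a probability distribution on middle pieces.

If $B(\zeta,i\omega)=1$, then $\zeta^\ell e^{i\omega\cdot(X_\ell,T_\ell)}=1$ almost surely under this distribution. Varying the arbitrary weight above shows that $e^{i\omega_2Y}$ is almost surely constant, so $\omega_2=0$. Varying $j$ and $l$ then gives $\omega_1=0$ and $\zeta=1$. This proves (i).

For real $z$, the root of $B(\cdot,z)=1$ is the radius of convergence in (14), which is $e^{-\kappa(z)}$. The implicit function theorem gives analyticity, and optimality gives the gradient. Differentiating twice shows that $\bar\ell\,\Sigma$ is the second-moment matrix of $(X_\ell,T_\ell)-\ell(r,u)$. A null vector would contradict (i).

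Finally, a term of length $\ell$ in $B$ involves at most $(\ell+1)^2$ weights. Differentiating it in $\tau$ inserts the factor $\sum_vb(Y_v)/(1+\tau b(Y_v))$, which is $O(\ell^2)$. The differentiated series converges uniformly, so $B$ is continuously differentiable in $(\zeta,z,\tau)$. The implicit function theorem gives (15). ■

It follows that the maximizer is unique. It also follows that $I$ is smooth near $(r,u)$, with Hessian $\Sigma^{-1}$ at that point.

## 4. Computing the CE-Optimal Distribution

We shall apply the next result to subrectangles as well as to the whole line. We therefore assume only that

$$(r_n,u_n):=((S-1)/n,\,a/n)\to(r,u).$$

In the lattice case we round $a$ up to the lattice carrying $C_{SJ}$. Fix $\lambda^+>\lambda$ such that $e^{\lambda^+Y}\in L^p$ for some $p>1$, with $p>2$ under Assumption B. Put $d_v:=1+\min(|v|,n-|v|)$.

**Proposition 3** *For large $n$, with constants that do not depend on the sequence:*

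*(i) $c\le\alpha\,n\,e^{nI(r_n,u_n)}\le C$.*

*(ii) With $q_v:=Cd_v^{-1/2}\exp\{-c\,|v_1-r_n|v||\,d_v^{-1/2}\}$,*

$$P(v\text{ is on the critical path}\mid\mathcal E)\le q_v,\qquad-q_v\le\bar g_v(y)-1\le q_ve^{\lambda^+y}\quad F\text{-a.e.}$$

*(iii) Under Assumption B, the influence function $\varphi$ exists and is nonzero. If $|v|/n\to t\in(0,1)$ and $(v_1-r_n|v|)/\sqrt n\to x$, then $\sqrt n(\bar g_v-1)\to\bar p(t,x)\varphi$ in $L^2(F)$.*

**Proof.** *Local estimates.* Choose $z_n\to0$ with $\nabla\kappa(z_n)=(r_n,u_n)$, and put $\lambda_n:=\lambda+z_{n,2}$. Multiply the mass of each word or piece of length $\ell$ by $e^{z_n\cdot(X_\ell,T_\ell)-\ell\kappa(z_n)}$. Let $\mu_k^0,\mu_k^1,\mu_k^2$ be the resulting measures of $(X_k,T_k)$ given by the coefficients of $\zeta^k$ in (14), in $B_1/(1-B)$, and in $B_2/(1-B)$. In the first two we add $Y_0$ to $T_k$ and weight it by $e^{\lambda_nY_0}$.

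By Proposition 2, for complex $z$ near $0$ the only pole in a disc of radius greater than $1$ is the simple pole $\zeta=e^{-\kappa(z)}$. Taking its residue, the Fourier transform of $\mu_k^i$ at small $\omega$ is

$$A_i(z_n+i\omega)\,e^{k[\kappa(z_n+i\omega)-\kappa(z_n)]}+O(e^{-ck}).$$

Here $A_i$ is analytic, and the positive values $A_i:=A_i(0)$ satisfy $A_1A_2/A_0=1/\bar\ell$. On compact subsets of $\Omega\setminus\{0\}$ the transform is exponentially small.

These are the inputs to the Fourier proof of the local limit theorem (Stone 1965). One integrates against functions with compactly supported transforms, rescales $\omega$ by $k^{-1/2}$, and approximates an interval from above and below. Let $\mathfrak n_t$ be the $N(0,t\Sigma)$ density. For a bounded interval $\mathcal J$ we obtain, uniformly in $j$ and $y$ as $k,n\to\infty$,

$$k\,\mu_k^i(\{j\}\times(y+\mathcal J))=A_i|\mathcal J|\,\mathfrak n_1\!\left(\frac{j-kr_n}{\sqrt k},\frac{y-ku_n}{\sqrt k}\right)+o(1).\tag{16}$$

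In the lattice case, (16) holds for single lattice points, with $d_0$ in place of $|\mathcal J|$.

Nonnegative test functions with transforms supported near $0$ give, for all $k$,

$$\mu_k^i(\{j\}\times[y,y+1])\le\frac C{k+1},\qquad\mu_k^i(\{j\}\times\mathbb R)\le\frac{Ce^{-c|j-kr_n|/\sqrt{k+1}}}{\sqrt{k+1}}.\tag{17}$$

The exponential factor comes from shifting $z_{n,1}$ by $\pm c/\sqrt{k+1}$. The bounds hold with or without $Y_0$.

*Part (i).* Undoing the change of measure gives

$$\alpha e^{nI(r_n,u_n)}=\int_{y\ge a}e^{-\lambda_n(y-a)}\mu_n^0(\{S-1\}\times dy)\sim\frac{A_0\,\gamma\,\mathfrak n_1(0)}n.\tag{18}$$

Here $\gamma=1/\lambda$ in the nonlattice case and $\gamma=d_0/(1-e^{-\lambda d_0})$ in the lattice case.

*Part (ii).* Let $k=|v|\ge1$. Use $m_n\le m_{k-1}\otimes m_1\otimes m_{n-k}$. Apply the first bound in (17) to the longer outer factor, and the second to the shorter one. Dividing by (18) gives

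$$P(v\text{ is on the critical path},\,Y_v\in dy\mid\mathcal E)\le q_ve^{\lambda_ny}F(dy).$$

For $v=0$ the same follows from the first bound alone. If $\mathcal E$ holds with $Y_v=y$ but fails with $Y_v=0$, then $v$ is on the critical path. Hence $0\le\bar g_v(y)-\bar g_v(0)\le q_ve^{\lambda_ny}$. Since $\mathbb E\bar g_v(Y)=1$, part (ii) follows after enlarging $C$.

*Part (iii).* Let $b$ be bounded with mean zero. Expand $\mathbb E[b(Y_v);\mathcal E]$ over critical paths and apply (13). A term vanishes unless $v$ lies in the rectangle of one of its pieces, which we call marked. Marked pieces longer than $d_v/2$ contribute an exponentially small fraction of $\alpha$. The remaining marked pieces are middle pieces.

Fix the marked piece, its weights, and the position of $v$ in it. The pieces before and after it contribute a convolution of $\mu^1$ and $\mu^2$ with prescribed first coordinates, integrated as in (18). By (17), this contribution is at most $Cn^{-3/2}$. By (16), applied first to $\mu^2$ and then to $\mu^1$, it is asymptotic to

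$$n^{-3/2}A_1A_2\,\gamma\int\mathfrak n_t(x,y)\,\mathfrak n_{1-t}(x,y)\,dy=n^{-3/2}A_1A_2\,\gamma\,\mathfrak n_1(0)\,\bar p(t,x).$$

Summing the factor belonging to the marked piece, over all pieces and positions, gives $\partial_\tau B(1,0)$. Dominated convergence and (18) now yield

$$\sqrt n\,\mathbb E[b(Y)(\bar g_v(Y)-1)]\to\bar p(t,x)\dot\Lambda(b).$$

The functions $\sqrt n(\bar g_v-1)$ are nondecreasing, have mean zero, and lie between $-C$ and $Ce^{\lambda^+y}$. By Helly's theorem they are precompact in $L^2(F)$. The last display determines every limit point. This proves the convergence, with a function $\varphi$ that satisfies the same bounds and $\dot\Lambda(b)=\mathbb E[b\varphi]$.

It remains to show that $\varphi\ne0$. Work under (1) and condition on $\mathcal E$. By (16), the overshoot $C_{SJ}-a$ is below $\varepsilon/\lambda$ with probability at least $c$. By Lemma 3 and (i), the critical word has at least $cn$ cuts with probability tending to $1$.

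Given that word and $Y_0$, the other weights are i.i.d. conditioned on a decreasing event. By Harris's inequality, (11) and (12), each cut has probability at least $1/2$ that all detours around it fall short by more than $\varepsilon/\lambda$. If this holds and the overshoot is small, then by (9), replacing the weight at the cut by a value at most $\mathbb EY$ destroys $\mathcal E$.

The conditional probability that resampling $Y_v$ destroys $\mathcal E$ is $\mathbb E(\bar g_v(Y)-\bar g_v(Y'))_+$, where $Y'$ is an independent copy of $Y$. Hence $\sum_v\mathbb E|\bar g_v-1|\ge cn$. But $n^{-1}\sum_v\mathbb E|\bar g_v-1|\to\mathbb E|\varphi|$, by (ii) and dominated convergence. ■

The same dominated convergence proves (4). It also gives

$$n^{-1/2}\sum_v\|\bar g_v-1\|^2\to\chi\int_0^1\frac{dt}{2\sigma\sqrt{\pi t(1-t)}}=c_{\rm CE}.\tag{19}$$

## 5. Computing the Variances

We return to (1) and impose Assumption B, except at the end of Section 5.2. Direct calculation gives

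$$w''=-\frac{3\chi\sigma^2}{4w^2},\qquad\int_0^1\frac{dt}w=\frac1{w_0},\qquad\int_0^1(w')^2dt=\frac{3\chi\sigma^2}{4w_0},\qquad\iint(p^\circ)^2=\frac3{5w_0}.\tag{20}$$

Also, $c_{\rm VM}=9\chi/(40w_0)$. The function $w$ is symmetric about $1/2$, and near $0$ we have $w\asymp t^{2/3}$ and $w'\asymp t^{-1/3}$.

### 5.1. Steering the Critical Path

Choose levels $k_0<\dots<k_M$ with $k_0=n-k_M=\lceil n^{1/4}\rceil$ and

$$k_{l+1}-k_l\asymp\min(k_l,n-k_l)/\log n,$$

so that $M=O(\log^2n)$. For $U\in[-1,1]$, let $v^l$ be the site of level $k_l$ with first coordinate $\lfloor rk_l+Un^{2/3}w(k_l/n)\rfloor$.

*Box* $l$ is the rectangle with corners $v^l+e_1$ and $v^{l+1}$. It is itself a flow line, of size $n_l:=k_{l+1}-k_l-1$. Write its horizontal displacement as $rn_l+\Delta_l$, and give it the threshold

$$a_l:=un_l+(\Sigma_{12}/\Sigma_{11})\Delta_l.$$

Raise the threshold of one central box by $Cn^{1/4}$, so that $\sum_la_l\ge a$, and round up in the lattice case. The directions and normalized thresholds of the boxes tend to $(r,u)$ uniformly in $l$ and $U$. Hence Proposition 3 applies to them uniformly.

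The *tube* of box $l$ consists of its sites within horizontal distance $n_l^{3/5}$ of its diagonal. Let $\mathcal E_U$ be the event that each tube contains a corner-to-corner path of weight at least $a_l$. Then $\mathcal E_U\subset\mathcal E$.

By Proposition 3(ii), restricting paths to the tube changes the probability of a box event by a fraction at most $e^{-n^c}$. It therefore changes the conditional marginal densities by at most $Ce^{-n^c}$ in $L^1$. These densities are bounded by $Ce^{\lambda^+y}$, so Hölder's inequality gives a bound of the same form in $L^2$.

**Lemma 5** *Uniformly in $U$,*

$$\log\frac\alpha{P(\mathcal E_U)}\le n^{1/3}\left(\frac{U^2}{2\sigma^2}\int_0^1(w')^2dt+o(1)\right).$$

**Proof.** The boxes are independent. Apply Proposition 3(i) to each and expand $I$ about $(r,u)$. The polynomial factors contribute $O(\log^3n)$. The linear terms telescope to $O(n^{1/6})$, and the raised threshold contributes $O(n^{1/4})$.

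The quadratic form $\Sigma^{-1}$ takes the value $1/\sigma^2$ at $(1,\Sigma_{12}/\Sigma_{11})$. So the quadratic terms sum to $(1+o(1))\sum_l\Delta_l^2/(2\sigma^2n_l)$. Cauchy–Schwarz on each interval bounds this by the stated integral. ■

### 5.2. A Lower Bound for Every Product-Form Distribution

Let $\varphi_n$ be $\min(\varphi,\log n)$ minus its mean. Define a distribution $P_U$ as follows.

- The weights in the tubes have their original distribution conditioned on $\mathcal E_U$.
- The other weights between levels $k_0$ and $k_M$ are independent, with densities $1-\frac12p_v^\circ\varphi_n$. These tend to $1$ uniformly.
- All remaining weights are independent with distribution $F$.

Since $P_U$ is carried by $\mathcal E$, Jensen's inequality gives, for every $g\in\mathcal G$,

$$\log\mathcal R(g)\ge-\mathcal D(P_U,g^*)-\sum_v\mathbb E_{P_U}\log g_v(Y_v),\tag{21}$$

where

$$\mathcal D(P_U,g^*)\le\log\frac\alpha{P(\mathcal E_U)}+\left(\frac\chi8+o(1)\right)\sum_v(p_v^\circ)^2.\tag{22}$$

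Now let $U$ be random, with density $\frac34(1-s^2)$ on $[-1,1]$, so that $\mathbb EU^2=1/5$. Let $h_v$ be the marginal density of $Y_v$ under $P_U$, averaged over $U$.

**Lemma 6** *We have*

$$\sum_v\|h_v-1-\tfrac12p_v^\circ\varphi\|^2=o(n^{1/3}),\qquad\sum_v\mathbb E\left[(h_v-1)^2\min(1,|h_v-1|)\right]=o(n^{1/3}).$$

**Proof.** Levels outside $[k_0,k_M]$ contribute $O(n^{1/12})$, so consider a site $v$ of level $k$ in that range. Let $\rho_{U,v}$ be the CE-optimal density at $v$ for the box containing it, and put $\rho_{U,v}:=1$ if there is no such box.

The diagonal of the relevant box crosses level $k$ at $rk+U\tilde w_k+O(1)$, where

$$\tilde w_k=(1+o(1))n^{2/3}w(k/n)\asymp d_v^{2/3}.$$

The probability that $v$ lies in a tube is thus $O(d_v^{3/5-2/3})=o(1)$. Up to an $L^2$ error of order $e^{-n^c}$,

$$h_v-1=\mathbb E_U[\rho_{U,v}-1]-\left(\tfrac12-o(1)\right)p_v^\circ\varphi_n.\tag{23}$$

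The bound in Proposition 3(ii) has horizontal integral $O(1)$ and width $O(d_v^{1/2})$. Averaging it over $U$ shows that both terms in (23) are at most $q_v'e^{\lambda^+y}$ in absolute value, where

$$q_v':=Cd_v^{-2/3}\exp\{-c\,|v_1-rk|\,d_v^{-2/3}\}.$$

We have $\max q_v'\to0$ and $\sum(q_v')^2=O(n^{1/3})$. This proves the second assertion.

For the first, suppose that $k/n\to t\in(0,1)$ and $(v_1-rk)/n^{2/3}\to x$. Suppose also that the relative position of level $k$ in its box tends to $s\in(0,1)$. Substitute $v_1-rk-U\tilde w_k=x'\sqrt{n_l}$ in the average over $U$. Parts (ii) and (iii) of Proposition 3 give, in $L^2$,

$$n^{2/3}\,\mathbb E_U[\rho_{U,v}-1]\to p^\circ(t,x)\,\varphi\int\bar p(s,x')\,dx'=p^\circ(t,x)\,\varphi.$$

As this holds along every such sequence, it is uniform for $t,s\in[\eta,1-\eta]$ and $|x|\le1/\eta$. Those $O(n^{5/3})$ sites contribute $o(n^{1/3})$. By the bound $q_v'$, the other sites contribute an arbitrarily small multiple of $n^{1/3}$ when $\eta$ is small. ■

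By Lemma 6 and Taylor expansion,

$$\sum_v\mathcal D(h_v,1)=\frac\chi8\sum_v(p_v^\circ)^2+o(n^{1/3}).$$

Average (21) over $U$ and use $-\mathbb E[h_v\log g_v]=\mathcal D(h_v,g_v)-\mathcal D(h_v,1)$. By (20), (22) and Lemma 5, the total cost is $n^{1/3}$ times

$$\frac1{10\sigma^2}\int_0^1(w')^2dt+\frac\chi4\iint(p^\circ)^2+o(1)=\frac{9\chi}{40w_0}+o(1).$$

Hence, uniformly in $g\in\mathcal G$,

$$\log\mathcal R(g)\ge\sum_v\mathcal D(h_v,g_v)-(c_{\rm VM}+o(1))n^{1/3}.\tag{24}$$

This is the lower bound in (2). Since $\mathcal D(h_v,g_v)\ge\|\sqrt{h_v}-\sqrt{g_v}\|^2$, inequality (24) and Lemma 6 also prove (5).

Without Assumption B, use the same boxes with $w_0=1$, omit the tubes, and let $P_U$ be the original distribution conditioned on the box events. The cost in Lemma 5 is still $O(n^{1/3})$, and $|h_v-1|\le q_v'e^{\lambda^+y}$. Choose $p\in(1,2)$ with $e^{\lambda^+Y}\in L^p$. Then

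$$\sum_v\mathcal D(h_v,1)\le C\sum_v(q_v')^p=o(n).$$

Together with (21) and $\mathcal R(f)=1$, this proves the first assertion of Theorem 1.

### 5.3. A Matching Upper Bound

Let $b$ be a bounded, nondecreasing, mean-zero approximation of $\varphi$, and put $\chi_0:=\mathbb E[b\varphi]>0$. Let $p$ be $p^\circ$ multiplied by a continuous cutoff in $t$, with values in $[0,1]$, that vanishes near $0$ and $1$. The *rescaled position* of $v$ is $x_v:=(v_1-r|v|)/n^{2/3}$. Define

$$\tau_v:=\tfrac12n^{-2/3}p(|v|/n,x_v),\qquad g_v:=\frac{(1-\tau_vb)^{-1}}{\mathbb E(1-\tau_vb)^{-1}}.$$

Let $\widetilde P$ be the product distribution with densities $1-\tau_vb$. Then

$$\log\mathcal R(g)=n^{1/3}\left(\frac{\|b\|^2}4\iint p^2+o(1)\right)+\log\frac{\widetilde P(\mathcal E)}\alpha.\tag{25}$$

By Markov's inequality and Proposition 3(i), $\widetilde P(\mathcal E)/\alpha\le Cn\,\widetilde{\mathbb E}e^{H((S-1,J-1))}$.

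Fix a large integer $M$. First consider i.i.d. weights with distribution $(1-\tau b)F$, where $0\le\tau=O(n^{-2/3})$. Let $|v|\le\lceil n/M\rceil$. Apply (6) and (15) with $\theta$ shifted by $\operatorname{sign}(x_v)\min(|x_v|,1)Mn^{-1/3}/\sigma^2$. Uniformly in $v$ and $\tau$, this gives

$$\log\mathbb E_\tau e^{H(v)}\le-\frac{M\min(x_v^2,1)}{2\sigma^2}n^{1/3}-\tau\chi_0|v|+o(n^{1/3}).\tag{26}$$

Because $b$ is nondecreasing, these weights decrease stochastically as $\tau$ increases.

Now take sites $v,v'$ of levels $\lfloor ln/M\rfloor$ and $\lfloor(l+1)n/M\rfloor$, with rescaled positions $x_l,x_{l+1}$. Put $\eta:=M^{-1/4}$, and divide the paths from $v$ to $v'$ into two classes.

Paths whose rescaled position stays within $\eta$ of $x_l$ meet only sites with $\tau\ge\frac12n^{-2/3}(p(l/M,x_l)-\epsilon_M)_+$, where $\epsilon_M\to0$ as $M\to\infty$. By stochastic domination, (26) applies to them with this value of $\tau$.

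The other paths satisfy (26) with $\tau=0$. Splitting them at a site where they leave the band gives a second bound, with exponent $-M\eta^2n^{1/3}/(2\sigma^2)+o(n^{1/3})$. Average these two exponents with weights $1-\eta$ and $\eta$, and note that $M\eta^3\to\infty$.

For large $M$, the two classes together satisfy

$$-n^{-1/3}\log\widetilde{\mathbb E}e^{H(v,v')}\ge(1-\eta)\frac{M\min((x_{l+1}-x_l)^2,1)}{2\sigma^2}+\frac{\chi_0\,(p(l/M,x_l)-\epsilon_M)}{2M}-o(1).$$

Multiply over the $M$ independent strips and sum over the at most $(n+1)^M$ choices of intermediate sites. The resulting exponent is the minimum of the sum of the right sides, subject to $x_0=x_M=0$.

Now let $M\to\infty$. The minima stay bounded, so the truncation at $1$ is eventually inactive. The linear interpolations of the minimizers have bounded energy and are therefore equicontinuous, so the Riemann sums of $p$ may be replaced by integrals. Thus

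$$\limsup_nn^{-1/3}\log\frac{\widetilde P(\mathcal E)}\alpha\le-\inf_x\int_0^1\left(\frac{(x')^2}{2\sigma^2}+\frac{\chi_0}2p(t,x)\right)dt,\tag{27}$$

where $x$ ranges over piecewise linear functions vanishing at $0$ and $1$.

Let $b\to\varphi$ and remove the cutoff. The error is uniform in $x$, because $p^\circ\le3/(4w)$ and $1/w$ is integrable. For each admissible $x$, integration by parts gives

$$\int_0^1\left((x')^2+\frac{w''}wx^2\right)dt=\int_0^1\left(x'-\frac{w'}wx\right)^2dt\ge0.$$

Since $p^\circ\ge\frac34(w^{-1}-x^2w^{-3})$, it follows from (20) that

$$\int_0^1\left(\frac{(x')^2}{2\sigma^2}+\frac\chi2p^\circ(t,x)\right)dt\ge\frac{3\chi}{8w_0}.$$

Combining this with (25) and (27), we obtain

$$\limsup_nn^{-1/3}\log\inf_{g\in\mathcal G}\mathcal R(g)\le\frac{3\chi}{20w_0}-\frac{3\chi}{8w_0}=-c_{\rm VM}.$$

This completes the proof of (2).

### 5.4. The Variance of the CE-Optimal Distribution

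We first note that $\bar g_v\ge c$ for all $v$. Proposition 3(ii) gives this except within a bounded distance of the two corners. To handle those sites, delete a bounded number of the first and last rows and columns. The smaller line avoids them, and by Proposition 3(i) it reaches the threshold $a$ with probability at least $c\alpha$.

Since $\mathbb E[1/\bar g_v]=1+\mathbb E[(\bar g_v-1)^2/\bar g_v]$, Proposition 3(ii) and (19) give

$$\sum_v\log\mathbb E[1/\bar g_v]=(c_{\rm CE}+o(1))\sqrt n.\tag{28}$$

The event $\mathcal E$ is increasing and each $1/\bar g_v$ is nonincreasing. By Harris's inequality, $\log\mathcal R(\bar g)$ is at most the sum in (28).

For the reverse inequality, use the event $\mathcal E_1$ of Section 5.1. It depends only on the tubes, so

$$\mathcal R(\bar g)\ge\frac{P(\mathcal E_1)}\alpha\;\mathbb E\Big[\prod_{v\in\text{tubes}}\frac1{\bar g_v(Y_v)}\,\Big|\,\mathcal E_1\Big]\prod_{v\notin\text{tubes}}\mathbb E[1/\bar g_v].$$

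The first factor is at least $e^{-Cn^{1/3}}$ by Lemma 5. A tube site has $d_v\ge n^{1/4}$ and lies at distance at least $c\,d_v^{2/3}$ from the main diagonal, so $q_v\le C\exp\{-cn^{1/24}\}$ there. By Jensen's inequality, the second factor is at least $1-o(1)$. Omitting the tube sites changes (28) by $o(1)$. This proves (3), and completes the proofs of Theorems 1 and 2. ■

## 6. Concluding Remarks

Whether cross entropy can stand in for variance depends on whether the product-form class contains a good sampler. When it does, Proposition 1 shows that the CE-optimal distribution is also useful, in any dimension. For a large flow line with identical light-tailed machines it does not, and no product-form distribution improves the exponential rate of crude Monte Carlo. Under Assumption B, the two criteria then separate completely: one reduces the variance on the scale $e^{n^{1/3}}$, and the other increases it on the scale $e^{n^{1/2}}$.

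The flow-line results are asymptotic, and all our results about $\bar g$ concern the exact optimum rather than an estimate of it. We have no closed form for $\chi$, and we do not treat lines with a bottleneck machine. When Assumption B fails, as it does for exponential weights at high thresholds, we have shown only that the best gain is subexponential. Its exact order there remains open.
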